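# The minimax exponent of high-dimensional mean regression with heavy-tailed scales and asymmetric shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression errors are asymmetric and have only $k<2$ moments, the worst-case error for the mean is no smaller than $n^{-(1-1/k)}$. We show that this barrier can be passed when the heavy tails come from heteroscedasticity. Suppose the error is an unobserved nonnegative scale times an independent centered shock. The scale has $k\in(1,2]$ bounded moments, has mean bounded away from zero, and may depend arbitrarily on the covariates. The shock has an unknown, possibly asymmetric law with $m\ge k$ bounded moments. Each response may be contaminated with small probability $\gamma$. For well-conditioned sub-Gaussian covariates and $n$ at least a large multiple of $s\log(ep/s)$, the minimax $L_2$ error for an $s$-sparse coefficient vector is
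$$\sqrt{s\log(ep/s)/n}\;+\;n^{-\frac{m-1}{2m-k}}\;+\;\gamma^{1-1/m},$$
up to an arbitrarily small loss in the last two exponents. The exponent $(m-1)/(2m-k)$ tends to $1/2$ as $m$ grows, for every $k>1$. The upper bound is attained by a polynomial-time estimator that uses $\gamma$ and a bound on the moments, and adapts to $s$ and, within a prescribed range, to $k$ and $m$. We also show that a fixed Huber, Tukey or Cauchy loss with a deterministic robustification parameter has worst-case error of order at least $(s/n)^{1-1/k}$ in this model, even when the support is known.

## 1 Introduction

Economic and financial responses are often skewed, and their volatility varies greatly across observations. A robust loss controls the large residuals in such data, but it also moves the target away from the conditional mean. The standard remedy lets the loss approach the quadratic loss as a robustification parameter $\alpha$ diverges. Fan, Li and Wang (2017), Sun, Zhou and Fan (2020) and Pan, Sun and Zhou (2021) developed this idea for the Huber loss. Luo and Gao (2019) extended it to penalized robust approximated $M$-estimators (PRAM), which allow re-descending losses. Their aim was a mean estimator that tolerates asymmetry, heteroscedasticity and contamination together.

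This theory has a phase transition. With $k<2$ error moments, the bias $\alpha^{1-k}$ must be balanced against a variance that grows with $\alpha$. The resulting bound is $\sqrt s\,(\log p/n)^{1-1/k}$, whose exponent vanishes as $k\downarrow1$. A conditional moment bound alone permits no better exponent. This holds for a scalar mean (Devroye et al., 2016), and Tajdini et al. (2026) recently showed that the minimax rate in dimension $d$ is $(d/n)^{1-1/k}$.

A moment bound does not say where the heavy tails come from. The usual model of heteroscedasticity, which is also the one simulated by Luo and Gao (2019), writes the error as $\sigma Z$, a scale times an independent shock. In this paper we ask how well the mean can be estimated when neither factor is modeled. We assume only $k$ moments for $\sigma$, a lower bound on $E\sigma$, and $m\ge k$ moments for $Z$. Apart from the usual Gaussian term for sparsity, the answer is governed by the exponent
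$$\zeta=\frac{m-1}{2m-k}. \tag{1}$$
It equals $1-1/k$ when $m=k$, and is strictly larger when $m>k$ and $k<2$. For example, with $k=1.1$ and $m=4$, the exponent rises from $0.09$ to $0.43$. If the shock has all moments, rates arbitrarily close to $n^{-1/2}$ are attainable for every $k>1$, without symmetry. To our knowledge, (1) is new even for a scalar mean.

Our theoretical contributions are as follows. We first show that, for every law of $Z$, some asymmetric approximation of the quadratic loss has no bias at any $\alpha$ and for any scale. We then use this fact to build a validation rule, computed by linear programming. For well-conditioned sub-Gaussian covariates, the resulting estimator attains the rate in the abstract, up to an arbitrarily small loss in the last two exponents. Finally, we prove the corresponding minimax lower bound, and show that oracle PRAM estimators with a fixed loss and deterministic $\alpha$ cannot improve on the exponent $1-1/k$.

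**Related Works:** The results above, and those of Zhou, Zhang, Zhang and Wang (2026) for heavy-tailed designs, do not assume that the error factorizes. The factorization is our additional assumption, so their lower bounds do not conflict with our upper bound. Zhou, Venkataramanan and Zou (2026) compute the displacement of the Huber estimator in a location-scale model with finite variance. Peng (2001) estimates a heavy-tailed mean by fitting regularly varying tails, whereas we assume no form for the tails. Mellin transforms have been used for mixtures in which the law of one factor is known (Belomestny and Panov, 2018) or is sampled separately (Brenner Miguel, Johannes and Siebel, 2023). Here both laws are unknown, and neither is estimated.

Several ingredients are classical. Our initial fits use the equivariance of quantiles and their relatives in location-scale models (Koenker and Bassett, 1982; Newey and Powell, 1987; Chen, 1996). The identity in Theorem 1 is a multiplicative form of the cross-relation in blind deconvolution (Xu et al., 1995). Pairwise comparison of candidates follows Devroye and Lugosi (2001), and the adaptation step is in the spirit of Lepski (1991). Lemma 2 uses the contour methods of Tauberian theory (Korevaar, 2004).

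Section 2 gives the model and the estimator. Section 3 states the upper and lower bounds, Section 4 treats computation, and Section 5 discusses limitations. All proofs are in the Appendix.

**Notation:** We write $u_\pm=\max(\pm u,0)$ and $\operatorname{sign}(0)=0$. Vector norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|X\|_{L_r}=(E|X|^r)^{1/r}$. The positive constants $C,c$ may change from line to line.

## 2 The method

### 2.1 Model settings

We observe $(x_i,y_i)$, $i=1,\dots,2n$, where
$$y_i=x_i^T\beta^*+\epsilon_i+o_i,\qquad \epsilon_i=\sigma_iZ_i. \tag{2}$$
The vectors $(x_i,\sigma_i,Z_i,o_i)$ are i.i.d. copies of $(x,\sigma,Z,o)$. The vector $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries, where $1\le s\le p$. Throughout, $1<k\le\min(m,2)$ and $K\ge1$.

**Assumption 1 (Error Assumptions).**

(i) $Z$ is independent of $(x,\sigma)$, with $EZ=0$, $E|Z|=1$ and $\|Z\|_{L_m}\le K$.

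(ii) $\sigma\ge0$, $E\sigma\ge1/K$ and $\|\sigma\|_{L_k}\le K$.

(iii) $P(o\ne0)\le\gamma$.

The condition $E|Z|=1$ fixes how the size of the error is split between its two factors. The scale may be any function of $x$ and of further latent variables. The contamination $o$ may depend on $(x,\sigma,Z)$. No density is required.

**Assumption 2 (Covariate Assumptions).** For every unit vector $v$ and every $r\ge1$, we have $E(x^Tv)^2\ge K^{-2}$ and $\|x^Tv\|_{L_r}\le K\sqrt r$.

An intercept is allowed. By the Paley–Zygmund inequality, there is $c=c(K)$ such that, for all unit $v$,
$$E|x^Tv|\ge c,\qquad E\min\{(x^Tv)^2,1\}\ge c. \tag{3}$$

**Remark 1.** Multiplying $(x_i,y_i)$ by a positive weight that depends on $x_i$ preserves the form (2). This is the Hill–Ryan weighting used by Luo and Gao (2019). Our results therefore cover heavy-tailed covariates whenever the weighted variables satisfy the two assumptions.

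### 2.2 Loss functions

For $\alpha>0$ and a pair $\pi=(\pi_+,\pi_-)$ of probability measures on $(0,\infty)$, define the score
$$\psi_{\alpha,\pi}(u)=\int\min(u_+,\alpha/a)\,\pi_+(da)-\int\min(u_-,\alpha/a)\,\pi_-(da). \tag{4}$$
This is a mixture of Huber scores with different thresholds on the two sides. Its antiderivative is a convex loss that tends to $u^2/2$ as $\alpha\to\infty$.

**Theorem 1.** *Under Assumption 1(i) with $\sigma\ge0$, let $\pi^\circ_+(da)=2a\,P(Z_-\in da)$ and $\pi^\circ_-(da)=2a\,P(Z_+\in da)$. These are probability measures, and*
$$E[\psi_{\alpha,\pi^\circ}(\epsilon)\mid x,\sigma]=0\qquad\text{for every }\alpha>0.$$

Thus one loss in the family (4) has no approximation error at all. We do not estimate $\pi^\circ$. Instead, we accept a proposed coefficient vector if some light-tailed $\pi$ balances its residuals at all levels $\alpha$ simultaneously.

### 2.3 The estimator

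The inputs are $K$, $\gamma$, a confidence parameter $t\ge1$ and a number $\xi\in(0,1/4]$. The estimator adapts to all $(k,m)$ with
$$1+\xi\le k\le\min(m,2),\qquad m\le1/\xi. \tag{5}$$

**Step 1: candidates.** Put $q=\xi/(4+2\xi)$. Let $\ell_{\tau,B}$ be the convex loss with $\ell_{\tau,B}(0)=0$ and derivative
$$\phi_{\tau,B}(u)=\tau\min(u_+^q,B)-(1-\tau)\min(u_-^q,B).$$
Let $\tau$ range over $\{1/n,\dots,(n-1)/n\}$, and let $B$ and $1/\lambda$ range over the powers of two in $[1,n]$. For each triple, minimize
$$\frac1n\sum_{i=1}^n\ell_{\tau,B}(y_i-x_i^T\beta)+\lambda\|\beta\|_1 \tag{6}$$
to within $1/n$. Call the results $\beta_1,\dots,\beta_J$. Then $J\le n(1+\log_2n)^2$.

**Step 2: validation.** Write $\mathbb P_n$ for the average over $i=n+1,\dots,2n$. Define
$$\mathcal G=\{e^{i/n}:i\in\mathbb Z,\ |i|\le\lceil n\log n/\xi\rceil\},\qquad \mathcal B=\{\xi(1+\xi)^i:i=0,1,\dots\}\cap(0,1/\xi],$$
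$$M=6+(2K)^{1/\xi},\qquad \eta^2=\{t+2\log(5J|\mathcal G|)\}/n.$$
For $b\in\mathcal B$, let $\Pi_b$ be the set of pairs $\pi$ supported on $\mathcal G$ with $\int(a^{-1}+a^b)\,\pi_\pm(da)\le M$. For $j,l\le J$, put
$$w_{jl}(x)=2+\operatorname{sign}\{x^T(\beta_j-\beta_l)\},\qquad \hat\Psi_{jl}(\alpha,\pi)=\mathbb P_n\big[w_{jl}(x)\,\psi_{\alpha,\pi}(y-x^T\beta_j)\big].$$
The tolerance at level $\alpha$ is
$$\kappa_j(\alpha)=60M\{\eta\,\hat v_j(\alpha)+(\eta^2+\gamma)\alpha\},\qquad \hat v_j(\alpha)^2=\mathbb P_n\min\{(y-x^T\beta_j)^2,\alpha^2\}.$$
The imbalance in excess of this tolerance is
$$\Gamma_j(\pi)=\max_{l\le J,\ \alpha\in\mathcal G}\big\{|\hat\Psi_{jl}(\alpha,\pi)|-\kappa_j(\alpha)\big\}_+ .$$
Finally, let
$$Q_j=\min\big\{\Gamma_j(\pi)+\kappa_j(T)+T^{-(1-\xi)b}:\ b\in\mathcal B,\ \pi\in\Pi_b,\ T\in\mathcal G\cap[1,n^{1/b}]\big\}. \tag{7}$$
The estimator $\hat\beta$ is a candidate with the smallest $Q_j$.

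## 3 Statistical Properties

### 3.1 Estimation Consistency

**Theorem 2.** *There are $C,c>0$, depending only on $(\xi,K)$, with the following property. Suppose Assumptions 1 and 2 hold with $(k,m)$ in the range (5). If $s\log(ep/s)+t\le cn$ and $\gamma\le c$, then with probability at least $1-e^{-t}$,*
$$\|\hat\beta-\beta^*\|_2\le C\left\{\sqrt{\frac{s\log(ep/s)}{n}}+\Big(\frac tn\Big)^{(1-3\xi)\zeta}+\gamma^{(1-3\xi)(1-1/m)}\right\}.$$

For given $(k,m)$, the number $\xi$ can be taken arbitrarily small. The dimension enters only through the Gaussian term, with no loss. The exponent of $\gamma$ depends on the shock and not on the tails of the scale.

Theorem 2 rests on an oracle inequality for Step 2, which applies to any list of candidates.

**Theorem 3.** *Suppose Assumptions 1 and 2 and (5) hold, and let $\beta_1,\dots,\beta_J$ be deterministic. Put*
$$r=\min_{l\le J}\|\beta_l-\beta^*\|_2,\qquad \rho=\max\{\eta^{2\zeta},\gamma^{1-1/m}\}.$$
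*There are $C,c>0$, depending only on $(\xi,K)$, such that if $r+\rho\le c$, then with probability at least $1-e^{-t}/2$ the output of Step 2 satisfies*
$$\|\hat\beta-\beta^*\|_2\le C(r+\rho^{1-2\xi}).$$

**Remark 2.** The exponent (1) has a simple interpretation. At truncation level $T$, the stochastic error is $T^{1-k/2}n^{-1/2}$, as usual. The usual bias is $T^{1-k}$. Validation replaces it by nearly $T^{1-m}$, the bias caused by the shock alone. The two terms balance at $T=n^{1/(2m-k)}$. The difficulty is that the law of $\sigma$ is unknown and its Mellin transform may have zeros. Appendix A deals with this.

### 3.2 Lower bounds

**Theorem 4.** *Let $1<k\le\min(m,2)$. There are $K_0,c>0$, depending only on $(k,m)$, with the following property. Let $K\ge K_0$, $3\le t\le cn$ and $\gamma\le c$. For every estimator $\tilde\beta$, there is a model (2) satisfying Assumptions 1 and 2 under which, with probability greater than $e^{-t}$,*
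$$\|\tilde\beta-\beta^*\|_2\ge c\left\{\sqrt{\frac{s\log(ep/s)}{n}}+\Big(\frac tn\Big)^{\zeta}+\gamma^{1-1/m}\right\}.$$

Theorems 2 and 4 identify all three exponents. In particular, for fixed $p$, $t\ge3$ and $K\ge K_0$, and with $\gamma=0$, the minimax error is $n^{-\zeta+o(1)}$.

**Remark 3.** The second term arises because rare large scales conceal rare large shocks. The construction uses an intercept, but the obstruction also affects slopes. Multiplying its response by $2+x_2$, where $x_2$ is a random sign, gives the same bound for the coefficient of $x_2$ when $s\ge2$ and $K_0$ is enlarged.

We next show that tuning $\alpha$ in a fixed loss is not enough. Consider a score $\psi$ such that, for constants $0<c_1\le1\le k_1,k_2$,
$$|\psi|\le k_1\alpha,\qquad \psi\text{ is }k_2\text{-Lipschitz},\qquad |\psi(u)-u|\le|u|/2\ \text{ for }|u|\le c_1\alpha. \tag{8}$$
These conditions follow from Assumption 2 of Luo and Gao (2019). They hold for the Huber, Tukey and Cauchy losses.

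**Theorem 5.** *Let $1<k\le2$ and $s\le N$. Let $\alpha\ge1$ and $\psi$ be deterministic and satisfy (8). There are $K_0,c>0$, depending only on $(c_1,k_1,k_2)$, and a model with $N$ observations and $\gamma=0$, satisfying Assumptions 1 and 2 with $K=K_0$ for every $m$, with the following property. With probability at least $c$, every $\tilde\beta$ supported on the true support $S$ that solves*
$$\sum_{i=1}^Nx_{iS}\,\psi(y_i-x_i^T\tilde\beta)=0$$
*satisfies $\|\tilde\beta-\beta^*\|_2\ge c(s/N)^{1-1/k}$.*

## 4 Implementation of the estimator

Step 1 solves $J$ convex programs. In Step 2, $\hat\Psi_{jl}$ is linear in the weights of $\pi$, and $\Pi_b$ is a polytope. For each $(j,b)$, minimizing $\Gamma_j$ is therefore a linear program with $2|\mathcal G|+1$ variables and $O(J|\mathcal G|)$ constraints. The minimization over $T$ is a separate finite search.

For fixed $\xi$, we have $|\mathcal G|=O(n\log n)$ and $|\mathcal B|=O(1)$. The proofs are unchanged if each $Q_j$ is computed to within $1/n$. Hence, for fixed $(\xi,K)$, the running time is polynomial in $n$, $p$ and the bit length of the data. The grids and constants were chosen to simplify the proofs, and we report no numerical experiments.

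## 5 Discussion

In heteroscedastic mean regression, the number of error moments does not by itself determine the attainable rate. What matters is how the tails are divided between the scale and the shock. Infinite variance in the scale costs little when the shock is light-tailed, even if it is skewed, provided that the shape of the loss is chosen from the data.

Our bounds do not exclude a subpolynomial factor in the last two terms of the minimax rate. The constants deteriorate as $\xi\downarrow0$. The analysis uses a common shock law, the lower bound on $E\sigma$, and knowledge of $K$ and $\gamma$. Contamination is restricted to responses and is independent across observations. Limit distributions, confidence intervals and serially dependent scales remain open.

## Appendix

### A. A Tauberian inequality for an unknown convolution

**Lemma 1.** *Let $\Omega\subset\mathbb C$ be an open strip, let $\mathcal R\subset\Omega$ be a closed rectangle with $0$ in its interior, and let $A\ge1$. There is $C=C(\Omega,\mathcal R,A)$ with the following property. If $F$ is holomorphic on $\Omega$, $|F|\le A$ and $|F(0)|\ge1/A$, then there is a polynomial $P$, with degree and coefficients bounded by $C$, such that $H=P/F$ is holomorphic near $\mathcal R$, $H(0)=1$ and $|H|\le C$ on $\mathcal R$.*

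*Proof.* By Montel's theorem, the class of such $F$ is compact under locally uniform convergence. It suffices to find a constant that works in a neighborhood of each member $F_0$.

Since $F_0\not\equiv0$, there is a closed rectangle $\mathcal R'\subset\Omega$, containing $\mathcal R$ in its interior, with $\mu=\min_{\partial\mathcal R'}|F_0|>0$. Suppose $|F-F_0|<\mu/2$ on $\partial\mathcal R'$. By Rouché's theorem, $F$ has as many zeros $z_i$ in $\mathcal R'$ as $F_0$. Cauchy's estimate and $|F(0)|\ge1/A$ give $|z_i|\ge c$. Take $P(z)=F(0)\prod_i(1-z/z_i)$. The maximum principle gives $|P/F|\le2\max_{\partial\mathcal R'}|P|/\mu$ on $\mathcal R'$. ∎

**Lemma 2.** *Let $0<\xi\le1/4$, $b\ge\xi$ and $A\ge1$. There are $C,c,U_0>0$, depending only on $(\xi,b,A)$, with the following property. Let $\nu$ be a measure on $\mathbb R$ and $d$ a measurable function such that*
$$\nu(\mathbb R)\ge1/A,\qquad\int(e^{-v}+e^{\xi v})\,\nu(dv)\le A,\qquad|d(u)|\le A\min(e^u,e^{-bu}).$$
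*Put $f(u)=\int d(u-v)\,\nu(dv)$. Suppose that $U\ge U_0$, $A_0,A_1\ge0$, $\delta\in\mathbb R$ and*
$$|f(u)-\delta|\le A_0\min(1,e^{-\xi u})+A_1(1+e^{u-U})\qquad\text{for }|u|\le\bar U:=bU/\xi. \tag{9}$$
*Then*
$$|\delta|\le C\{A_0e^{-cU}+A_1+e^{-(1-\xi)bU}\}.$$

*Proof.* We integrate $f$ against a kernel that has mass nearly one and is concentrated just below $U$. The kernel is built to cancel the convolution with $\nu$.

*The kernel.* Write $\hat\nu(z)=\int e^{zv}\nu(dv)$ and $\hat d(z)=\int e^{zu}d(u)\,du$. The function $\hat\nu$ is holomorphic and bounded by $A$ on $-1<\Re z<\xi$. The function $\hat d$ is holomorphic on $-1<\Re z<b$. Put $b_1=\max(b,1)$ and
$$U'=(1-\xi/2)U,\qquad L=\frac{\xi U}{8b_1},\qquad\theta=1-\frac{\xi^2}{16b}\in[1/2,1),\qquad R^2=b_1^2+\frac{16bb_1}{\xi^2}.$$
Then
$$|e^{Lz^2}|\le e^{-2\bar U}\qquad\text{when }|\Re z|\le b_1\text{ and }|\Im z|=R. \tag{10}$$
Apply Lemma 1 to $\hat\nu$ on $\mathcal R=\{-\theta\le\Re z\le\xi/2,\ |\Im z|\le R\}$, which does not depend on $U$. This gives $H=P/\hat\nu$. Define
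$$\Lambda(v)=\frac1{2\pi i}\int_{-iR}^{iR}H(z)\,e^{Lz^2+vz}\,dz.$$
Clearly $|\Lambda|\le C$. If $h\in[-\theta,\xi/2]$ and $hv\le0$, moving the contour to $\Re z=h$ and using (10) gives
$$|\Lambda(v)|\le CL^{-1/2}e^{Lh^2+hv}+Ce^{-2\bar U}. \tag{11}$$

*The integral against $f$ is small.* The hypotheses give $|d(u)|\le A\min(e^u,e^{-\xi u})$, and hence $|f(u)|\le A^2e^{-\xi|u|}$. By Fubini's theorem and $H\hat\nu=P$,
$$\int_{\mathbb R}f(u)\Lambda(u-U')\,du=\frac1{2\pi i}\int_{-iR}^{iR}P(z)\hat d(z)\,e^{Lz^2-U'z}\,dz.$$
The right side no longer involves $1/\hat\nu$, so we may move the contour to $\Re z=(1-\xi/4)b$. The integral is then at most
$$C\exp\{Lb^2-(1-\xi/4)bU'\}+Ce^{-2\bar U}\le Ce^{-(1-\xi)bU}$$
in modulus. The region $|u|>\bar U$ contributes at most $Ce^{-\xi\bar U}=Ce^{-bU}$ to the left side. With $I=[-\bar U,\bar U]$, we obtain
$$\Big|\int_If(u)\Lambda(u-U')\,du\Big|\le Ce^{-(1-\xi)bU}. \tag{12}$$

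*The kernel has mass nearly one.* Let $V_1=\bar U-U'\ge\xi U/2$ and $V_2=\bar U+U'\ge U$. Then
$$\int_I\Lambda(u-U')\,du=\frac1{2\pi i}\int_{-iR}^{iR}H(z)e^{Lz^2}\,\frac{e^{V_1z}-e^{-V_2z}}{z}\,dz.$$
Move the contour to $\Re z=\xi/2$. There the term containing $e^{-V_2z}$ is $O(e^{-\xi U/4})$. Move the other term to $\Re z=-\theta$. This collects the residue $H(0)=1$ and leaves $O(e^{L-\theta\xi U/2})=O(e^{-\xi U/8})$. By (10), the horizontal segments contribute $O(e^{-\bar U})$. For large $U_0$, therefore,
$$\Big|\int_I\Lambda(u-U')\,du\Big|\ge1/2. \tag{13}$$

*The error terms.* Using (11) with $h=-\operatorname{sign}(v)L^{-1/2}$ gives
$$\int_I|\Lambda(u-U')|\,du\le C. \tag{14}$$
For $U<u\le\bar U$, use (11) with $h=-\theta$. Since
$$L-\theta(u-U')+(u-U)\le\frac{\xi U}8-\frac{\xi U}4+(1-\theta)\bar U=-\frac{\xi U}{16},$$
we obtain, together with (14),
$$\int_I|\Lambda(u-U')|\,e^{u-U}\,du\le C+C\bar U(e^{-\xi U/16}+e^{-\bar U})\le C. \tag{15}$$
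For $u<U/4$ we have $u-U'\le-U/2$, and we use (11) with $h=\xi/2$. For $u\ge U/4$ we use (14). This gives
$$\int_I|\Lambda(u-U')|\min(1,e^{-\xi u})\,du\le Ce^{-cU}. \tag{16}$$

Now integrate $f(u)-\delta$ against $\Lambda(u-U')$ over $I$. Bound the result using (9) and (14)–(16), and compare with (12) and (13). ∎

### B. Proofs

In the proofs of Theorems 2 and 3, constants depend only on $(\xi,K)$.

**Proof of Theorem 1.** The measures have mass one because $EZ_+=EZ_-=1/2$. Let $Z'$ be an independent copy of $Z$. For fixed $\sigma\ge0$,
$$E\psi_{\alpha,\pi^\circ}(\sigma Z)=2E\min(\sigma Z_+Z'_-,\alpha)-2E\min(\sigma Z_-Z'_+,\alpha).$$
Exchanging $Z$ and $Z'$ shows that the two terms are equal. ∎

To prove Theorem 3, we record some properties of $\psi=\psi_{\alpha,\pi}$ for $\pi\in\Pi_b$.

* **(P1)** $\psi$ is nondecreasing and 1-Lipschitz, and $|\psi|\le M\alpha$. Also $\psi_{\alpha,\pi}(\sigma u)=\sigma\psi_{\alpha/\sigma,\pi}(u)$ for $\sigma>0$.
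* **(P2)** Let $0<b'\le b$. For almost every $u$, we have $0\le1-\psi'(u)\le M(|u|/\alpha)^{b'}$. Hence $|\psi(u)-u|\le M|u|^{1+b'}\alpha^{-b'}$ for all $u$.
* **(P3)** The map $\log\alpha\mapsto\psi_{\alpha,\pi}(u)$ is $|u|$-Lipschitz.

Properties (P1) and (P3) follow directly from (4). For (P2), note that $1-\psi'(u)=\pi_\pm(a>\alpha/|u|)$, and apply Markov's and Jensen's inequalities.

**Lemma 3.** *Let $n\ge2$. There are $b^*\in\mathcal B$ with $(m-1)/(1+\xi)\le b^*\le m-1$, and $\pi^*\in\Pi_{b^*}$, such that $|\psi_{\alpha,\pi^*}(u)-\psi_{\alpha,\pi^\circ}(u)|\le C|u|/n$ for all $\alpha$ and $u$.*

*Proof.* The existence of $b^*$ follows from (5). Let $\pi^*_\pm$ be the image of $\pi^\circ_\pm$ under the map that sends $a$ to its nearest point $a'\in\mathcal G$ on the logarithmic scale. Then $a'\le\max(2a,1)$ and $1/a'\le\max(2/a,1)$. Moreover,
$$\int a^{-1}\,d\pi^\circ_\pm\le2,\qquad\int a^{b}\,d\pi^\circ_\pm\le2K^{1+b}\quad(0\le b\le m-1).$$
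These bounds give $\pi^*\in\Pi_{b^*}$.

If $a$ lies within the range of $\mathcal G$, rounding changes $\min(|u|,\alpha/a)$ by at most $|u|/n$. Otherwise it changes it by at most $|u|$. Since $\max\mathcal G\ge n^{1/\xi}$ and $m-1\ge\xi$, the two moment bounds show that the second case has mass at most $C/n$. ∎

Write $\Delta_j=\beta_j-\beta^*$ and
$$\Psi_{jl}(\alpha,\pi)=E[w_{jl}(x)\,\psi_{\alpha,\pi}(\epsilon-x^T\Delta_j)].$$

**Lemma 4.** *For $n\ge2$ and deterministic candidates, the following hold with probability at least $1-e^{-t}/2$. For all $j,l$, all $\alpha\in\mathcal G$ and all $\pi\in\bigcup_b\Pi_b$,*
$$|\hat\Psi_{jl}(\alpha,\pi)-\Psi_{jl}(\alpha,\pi)|\le\kappa_j(\alpha). \tag{17}$$
*For all $j$ with $\|\Delta_j\|_2\le2$ and all $\alpha\in\mathcal G$,*
$$\kappa_j(\alpha)\le C\{\eta\alpha^{1-k/2}+(\eta^2+\gamma)\alpha\}. \tag{18}$$

*Proof.* The empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) implies the following. For i.i.d. variables $X\in[0,1]$, with probability at least $1-4e^{-n\eta^2}$,
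$$|\mathbb P_nX-EX|\le2\eta(\mathbb P_nX^2)^{1/2}+5\eta^2.$$
Apply this to $X=w_{jl}(x)\min\{(y-x^T\beta_j)_\pm,h\}/(3h)$, for every $h=\alpha/a$ with $\alpha,a\in\mathcal G$. Removing the contamination changes $EX$ by at most $\gamma$. Also $\hat v_j(\alpha/a)\le(1+a^{-1})\hat v_j(\alpha)$. Each of the two one-sided averages therefore differs from its uncontaminated expectation by at most
$$15(1+a^{-1})\{\eta\hat v_j(\alpha)+(\eta^2+\gamma)\alpha\}.$$
Integrating against $\pi_+$ and $\pi_-$ proves (17).

By Bernstein's inequality, $\hat v_j(\alpha)^2\le2E\hat v_j(\alpha)^2+\eta^2\alpha^2$ with probability at least $1-e^{-n\eta^2}$. If $\|\Delta_j\|_2\le2$, then
$$E\hat v_j(\alpha)^2\le\alpha^{2-k}E|\epsilon-x^T\Delta_j|^k+\gamma\alpha^2\le C\alpha^{2-k}+\gamma\alpha^2.$$
This proves (18). The total failure probability is at most $9J^2|\mathcal G|^2e^{-n\eta^2}\le e^{-t}/2$. ∎

**Proof of Theorem 3.** We work on the event of Lemma 4. Put $\bar r=r+\rho^{1-2\xi}$, which is as small as we wish when $c$ is small. Since $2\zeta\le1$, we have $n^{-1/2}\le\eta\le\rho$ and $\gamma\le\rho$. Let $l$ attain the minimum that defines $r$, and let $j$ be the selected index.

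*Step (i): the best candidate has a small score.* Let $T_\circ=\rho^{-1/(m-1)}$. The definition of $\rho$ gives $\eta\le T_\circ^{-(m-k/2)}$ and $\gamma\le T_\circ^{-m}$. Let $T_*$ be the largest point of $\mathcal G$ not exceeding $T_\circ$. Then $1\le T_*\le n^{1/b^*}$. By (18) and $k\le m$,
$$\kappa_i(T_*)+T_*^{-(1-\xi)b^*}\le C\rho^{1-2\xi}\qquad\text{whenever }\|\Delta_i\|_2\le2. \tag{19}$$
Theorem 1, Lemma 3 and (P1) give $|\Psi_{ll'}(\alpha,\pi^*)|\le C(r+1/n)$ for all $l'$ and $\alpha$. By (17), $\Gamma_l(\pi^*)\le C(r+1/n)$. Hence $Q_j\le Q_l\le C\bar r$.

Let $(b,\pi,T)$ attain $Q_j$. Then $\kappa_j(T)+T^{-(1-\xi)b}\le C\bar r$, and (17) gives
$$|\Psi_{jl'}(\alpha,\pi)|\le C\bar r+2\kappa_j(\alpha)\qquad(l'\le J,\ \alpha\in\mathcal G). \tag{20}$$

*Step (ii): the selected candidate lies in a bounded set.* Suppose that $\beta_j-\beta_l=hv$ with $\|v\|_2=1$ and $h>1$. We use the monotonicity of $\psi_{\alpha,\pi}$, then (P2) with $b'=\xi$, the identity $E(\epsilon\mid x)=0$ and (3). This gives
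$$\begin{aligned}\Psi_{jj}(\alpha,\pi)-\Psi_{jl}(\alpha,\pi)&\ge-E[\operatorname{sign}(x^Tv)\,\psi_{\alpha,\pi}(\epsilon-x^T\Delta_l-x^Tv)]\\&\ge c_0-Cr-C\alpha^{-\xi},\end{aligned}$$
where $c_0>0$ is the constant in (3). Choose $\alpha\in\mathcal G$ of constant size so that the right side is at least $c_0/2$. At this level, $\hat v_j(\alpha)\le\alpha$ gives $\kappa_j(\alpha)\le C\rho$. This contradicts (20) when $\bar r$ is small. Hence $\|\Delta_j\|_2\le1+r\le2$.

*Step (iii): application of Lemma 2.* Let $(b',T')=(b,T)$ if $b\le b^*$, and let $(b',T')=(b^*,T_*)$ otherwise. In both cases, by (19) and Step (ii),
$$\xi\le b'\le\min(b,m-1),\qquad T'\le n^{1/b'},\qquad\kappa_j(T')+(T')^{-(1-\xi)b'}\le C\bar r.$$
In particular, $T'$ is large when $\bar r$ is small. Since $\kappa_j(\alpha)\le\kappa_j(T')(1+\alpha/T')$, inequality (20) becomes
$$|\Psi_{jl'}(\alpha,\pi)|\le C\bar r(1+\alpha/T')\qquad(l'\le J,\ \alpha\in\mathcal G). \tag{21}$$

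Fix $l'$, and write $w=w_{jl'}(x)\in[1,3]$ and $D=x^T\Delta_j$. Treating $j$ and $\pi$ as fixed, define
$$\delta_{l'}=E(wD),\qquad f(u)=E[w\,\psi_{e^u,\pi}(\epsilon)],\qquad d(u)=E\psi_{e^u,\pi}(Z).$$
Let $\nu$ be the measure given by $\int\varphi\,d\nu=E[w\sigma\varphi(\log\sigma);\,\sigma>0]$. By (P1) and the independence of $Z$, we have $f(u)=\int d(u-v)\,\nu(dv)$. Assumption 1(ii) gives
$$\nu(\mathbb R)\ge1/K,\qquad\int(e^{-v}+e^{\xi v})\,\nu(dv)\le3+3K^{1+\xi}.$$
By (P1), (P2) and $EZ=0$, we also have $|d(u)|\le\min(Me^u,MK^{1+b'}e^{-b'u})$.

Next, (P1) and (P2) give
$$|\psi_{\alpha,\pi}(\epsilon)-\psi_{\alpha,\pi}(\epsilon-D)-D|\le|D|\min\{1,M\alpha^{-\xi}(|\epsilon|+|D|)^\xi\}.$$
By the Cauchy–Schwarz inequality and $2\xi\le1$, the expectation of the right side is at most $C\|\Delta_j\|_2\min(1,\alpha^{-\xi})$. Together with (21), this shows that for $U=\log T'$ and $e^u\in\mathcal G$,
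$$|f(u)-\delta_{l'}|\le C\|\Delta_j\|_2\min(1,e^{-\xi u})+C\bar r(1+e^{u-U}).$$
By (P3), $f$ is $3K$-Lipschitz. The grid has spacing $1/n\le\bar r$ in $u$ and covers $|u|\le b'U/\xi$. After enlarging $C$, the bound therefore holds on this whole interval. Lemma 2 now gives
$$|\delta_{l'}|\le C\|\Delta_j\|_2(T')^{-c}+C\bar r. \tag{22}$$
The constants are uniform because $\mathcal B$ is finite.

*Step (iv): conclusion.* By (3),
$$\begin{aligned}\delta_l-\delta_j&=E[\operatorname{sign}\{x^T(\Delta_j-\Delta_l)\}\,x^T\Delta_j]\\&\ge E|x^T\Delta_j|-2E|x^T\Delta_l|\ \ge\ c_0\|\Delta_j\|_2-Cr.\end{aligned}$$
Apply (22) with $l'=l$ and $l'=j$. Since $T'$ is large, the term containing $\|\Delta_j\|_2$ in (22) can be absorbed. Thus $\|\Delta_j\|_2\le C\bar r$. ∎

To prove Theorem 2, we show that Step 1 produces a good candidate.

**Lemma 5.** *Suppose Assumptions 1 and 2 and (5) hold, and let $r_0=\sqrt{\{s\log(ep/s)+t\}/n}+\gamma^{1-\xi}$. If $r_0\le c$, then with probability at least $1-e^{-t}/2$, some candidate lies within $Cr_0$ of $\beta^*$.*

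*Proof.* Let $\tau^*=EZ_-^q/E|Z|^q$. Hölder's inequality, $EZ_\pm=1/2$ and $\|Z\|_{L_{1+\xi}}\le K$ give $EZ_\pm^q\ge c$. Hence $\tau^*\in[c,1-c]$. By homogeneity, $E[\phi_{\tau^*,\infty}(\epsilon)\mid x]=0$.

Choose grid values with $|\tau-\tau^*|\le1/n$ and $r_0^{-\xi/2}\le B\le2r_0^{-\xi/2}$. Write $\phi=\phi_{\tau,B}$, $u_i=\epsilon_i+o_i$ and $g=n^{-1}\sum_{i\le n}x_i\phi(u_i)$. Let $\|g\|_{(s)}$ be the supremum of $g^Tv$ over $s$-sparse unit vectors $v$. Splitting a vector $\Delta$ into blocks of $s$ coordinates in decreasing order of magnitude gives
$$|g^T\Delta|\le\|g\|_{(s)}(\|\Delta\|_2+\|\Delta\|_1/\sqrt s). \tag{23}$$

*The gradient.* Fix a unit vector $v$. Rounding $\tau^*$ contributes at most $C/n$ to $|Eg^Tv|$. Clipping contributes at most
$$B^{1-1/(2q)}E\{|x^Tv|\,|\epsilon|^{1/2}\}\le CB^{-2/\xi}\le Cr_0.$$
By Hölder's inequality, contamination contributes at most $CB\gamma^{1-\xi/2}\le Cr_0$.

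Moreover, $E\phi(u_1)^4\le E|\epsilon|^{4q}+\gamma B^4\le C$. For integers $h\ge2$, the Cauchy–Schwarz inequality then gives
$$E|x_1^Tv\,\phi(u_1)|^h\le C^hh!\,B^{h-2}.$$
Apply Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) on a $1/2$-net of each $s$-dimensional coordinate sphere. There are at most $(5ep/s)^s$ net points. With probability at least $1-e^{-t}/4$,
$$\|g\|_{(s)}\le C(r_0+Br_0^2)\le C_1r_0,$$
where we take $C_1\ge1$. Choose the grid value $\lambda\in[2C_1r_0/\sqrt s,\,4C_1r_0/\sqrt s]$.

*The curvature.* By (3), Markov's inequality and $\gamma\le c$, there is a constant $A$ such that
$$G(v)=\frac1n\sum_{i\le n}\mathbf 1\{|u_i|\le A\}\min\{(x_i^Tv)^2,1\}$$
has mean at least $2c_2>0$ for every unit $v$. Let $\mathcal V=\{\|v\|_2=1,\ \|v\|_1\le6\sqrt s\}$, and let $\varsigma_i$ be independent random signs. Symmetrization, contraction, the argument for (23) and the sub-Gaussian maximal inequality give
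$$E\sup_{\mathcal V}\{EG(v)-G(v)\}\le CE\Big\|\frac1n\sum_{i\le n}\varsigma_ix_i\Big\|_{(s)}\le Cr_0.$$
By the bounded differences inequality, $G\ge c_2$ on $\mathcal V$ with probability at least $1-e^{-t}/4$.

For small $r_0$ we have $B\ge(A+1)^q$, so $\phi$ has slope at least $c$ on $[-A-1,A+1]$. It is nondecreasing elsewhere. Let $\mathcal L$ denote the loss term in (6). For $v\in\mathcal V$ and $0<h\le1$,
$$\begin{aligned}\mathcal L(\beta^*+hv)-\mathcal L(\beta^*)+hg^Tv&=\int_0^h\frac1n\sum_{i\le n}\{\phi(u_i)-\phi(u_i-h'x_i^Tv)\}\,x_i^Tv\,dh'\\&\ge c_3h^2.\end{aligned} \tag{24}$$

*Conclusion.* Put $h=C_2r_0$, where $C_2>\max(1,12C_1/c_3)$. Then $h\le1$ for small $r_0$. Suppose the candidate is farther than $h$ from $\beta^*$. By convexity, there is a unit vector $v$ such that the objective (6) at $\beta^*+hv$ exceeds its value at $\beta^*$ by at most $1/n$. By (23) and the sparsity of $\beta^*$, the left side of (24) is then at most
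$$\frac{\lambda h}2(5\sqrt s-\|v\|_1)+\frac1n\le\frac{\lambda h}2(6\sqrt s-\|v\|_1).$$
That left side is nonnegative by convexity, so $v\in\mathcal V$. Now (24) gives $c_3h\le3\lambda\sqrt s\le12C_1r_0$, a contradiction. ∎

**Proof of Theorem 2.** Condition on the first half of the sample, and combine Lemma 5 with Theorem 3. We have
$$\eta^2\le C(t+\log n)/n\le C(t/n)\log(en/t).$$
Hence $\eta^{2\zeta(1-2\xi)}\le C(t/n)^{(1-3\xi)\zeta}$. Since $\zeta$ and $1-1/m$ are at least $\xi/2$, the conditions of the theorem make $r_0+\rho$ small. Finally, $\sqrt{t/n}\le(t/n)^\zeta$ and $\gamma^{1-\xi}\le\gamma^{1-1/m}$. ∎

**Proof of Theorem 4.** Let the first coordinate of $x$ equal one, and let the others be independent random signs. It suffices to prove the three bounds separately. Here constants depend only on $(k,m)$.

*The term $(t/n)^\zeta$.* Only the intercept will be nonzero, and the errors will be independent of $x$. Let $T$ be large, and put $\omega_1=T^{-k}$ and $\omega_2=T^{-m}$. Take independent variables $V$, $W$ and $Z_0$, where $P(V>v)=(1+v)^{-2k}$, $W$ is uniform on $[1,2]$, and $Z_0$ is a random sign. Independently, let
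$$\sigma=\begin{cases}TV&\text{with probability }\omega_1,\\1&\text{otherwise,}\end{cases}\qquad\tilde Z=\begin{cases}TW&\text{with probability }\omega_2,\\Z_0&\text{otherwise.}\end{cases}$$
Put $\delta=E\tilde Z=\frac32T^{1-m}$. We compare
$$Y_0=\sigma Z_0\qquad\text{and}\qquad Y_1=\delta+\sigma(\tilde Z-\delta).$$
We have $E\sigma\ge1/2$, $E\sigma^k\le2$, $E|\tilde Z-\delta|\in[1/2,2]$ and $\|\tilde Z-\delta\|_{L_m}\le C$. After the factor $E|\tilde Z-\delta|$ is moved into the scale, both models satisfy Assumption 1. Their intercepts differ by $\delta$.

Let $P_0$ and $P_1$ be the laws of $Y_0/T$ and $Y_1/T$. The absolutely continuous part of $P_0$ has density $\omega_1\varphi$, where $\varphi(y)=k(1+|y|)^{-1-2k}$. Let $\varphi_1,\varphi_2,\varphi_3$ be the densities of
$$\delta/T+V(Z_0-\delta),\qquad W,\qquad\delta/T+V(TW-\delta).$$
On the event $\sigma=1$ we have $Y_1=\tilde Z$, so the atoms of the two laws coincide in position. Identifying densities with measures,
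$$P_1-P_0=-\omega_2P_0+(1-\omega_2)\omega_1(\varphi_1-\varphi)+\omega_2(1-\omega_1)\varphi_2+\omega_1\omega_2\varphi_3.$$

For $y'=y-\delta/T$ and $\pm y'>0$, we have $\varphi_1(y)=\varphi(y'/(1\mp\delta))/(1\mp\delta)$. Hence $|\varphi_1/\varphi-1|\le C\delta$. Clearly $\int\varphi_2^2/\varphi\le C$. Finally, $\varphi_3(y)\le CT^{-1}(1+y/T)^{-1-2k}\mathbf 1\{y>0\}$, so $\int\varphi_3^2/\varphi\le CT^{2k}$. Since $k>1$, these bounds give
$$\chi^2(P_1,P_0)\le C\Big\{\omega_2^2+\omega_1\delta^2+\frac{\omega_2^2}{\omega_1}+\omega_1\omega_2^2T^{2k}\Big\}\le C_3T^{k-2m}.$$

Choose $T$ so that $2nC_3T^{k-2m}=t/2$. This $T$ is large because $t\le cn$. The Kullback–Leibler divergence between the two samples is at most $t/2$. The two error probabilities of any test therefore sum to at least $e^{-t/2}/2$ (Tsybakov, 2009, Theorem 2.2). Under one of the two models, the estimation error is at least $\delta/2\ge c(t/n)^\zeta$ with probability at least $e^{-t/2}/4>e^{-t}$.

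*The term $\gamma^{1-1/m}$.* For $\gamma>0$, take $\sigma\equiv1$ and $T=\gamma^{-1/m}$. The variable $\tilde Z$ is an uncontaminated response with intercept $\delta=\frac32\gamma^{1-1/m}$. It is also the response $Z_0$, with intercept zero, contaminated with probability $\gamma$. The two models cannot be distinguished, so the error is at least $\delta/2$ with probability at least $1/2$ under one of them.

*The Gaussian term.* Take $\sigma\equiv1$ and $Z$ normal. The divergence between the samples under $\beta$ and $\beta'$ is at most $Cn\|\beta-\beta'\|_2^2$. Fano's inequality on a sparse Varshamov–Gilbert packing gives error at least $c\sqrt{s\log(ep/s)/n}$ with probability at least $1/2$, as in Raskutti, Wainwright and Yu (2011). When $s\log(ep/s)$ is below a constant, this term is dominated by $(t/n)^\zeta$. ∎

**Proof of Theorem 5.** Use the design from the preceding proof, with $S=\{1,\dots,s\}$. Put $\alpha_0=(N/s)^{1/k}$ and $h=\min(\alpha,\alpha_0)$. Let $\tilde Z$ have mean zero and take the two values $-c_1$ and $4k_1$. For $j\in\{1,2\}$, let $\tilde\sigma$ place mass $1/4$ at $1$, mass $jh^{-k}/4$ at $h$, and the remaining mass at $0$. Take $\epsilon=\tilde\sigma\tilde Z$, with $\tilde\sigma$, $\tilde Z$ and $x$ independent. After normalization, Assumption 1 holds for every $m$ with a constant $K_0$.

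By (8), $E\psi(\epsilon)^2\ge ch^{2-k}$. Since $P\{\psi(\epsilon)=0\}\ge1/4$, also $\operatorname{Var}\psi(\epsilon)\ge ch^{2-k}$. Condition (8) further gives
$$E\psi(\alpha\tilde Z)\le-\frac{c_1k_1}{c_1+4k_1}\,\alpha.$$
If $\alpha<\alpha_0$, the values of $E\psi(\epsilon)$ for $j=1$ and $j=2$ therefore differ by at least $c\alpha^{1-k}$. In that case we choose $j$ so that $|E\psi(\epsilon)|\ge c\alpha_0^{1-k}$. Otherwise we take $j=1$.

Let $g=N^{-1}\sum_ix_{iS}\psi(\epsilon_i)$. In both cases,
$$E\|g\|_2^2\ge\{E\psi(\epsilon)\}^2+\frac sN\operatorname{Var}\psi(\epsilon)\ge c\,\alpha_0^{2-2k}.$$
Each summand of $g$ has norm at most $C\sqrt s\,h/N\le C\alpha_0^{1-k}$. Independent centered vectors $X_i$ satisfy
$$E\Big\|\sum_iX_i\Big\|_2^4\le3\Big(\sum_iE\|X_i\|_2^2\Big)^2+\sum_iE\|X_i\|_2^4.$$
Hence $E\|g\|_2^4\le C(E\|g\|_2^2)^2$. By the Paley–Zygmund inequality, $\|g\|_2\ge c\,\alpha_0^{1-k}$ with probability at least $c_4>0$.

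Let $\hat\Sigma=N^{-1}\sum_ix_{iS}x_{iS}^T$. Since $s\le N$, the standard bound for sub-Gaussian matrices gives $E\lambda_{\max}(\hat\Sigma)\le C$ (Vershynin, 2018, Section 4.6). By Markov's inequality, $\lambda_{\max}(\hat\Sigma)\le C'$ with probability at least $1-c_4/2$. Because $\psi$ is $k_2$-Lipschitz, every solution $\tilde\beta$ satisfies
$$\|g\|_2\le k_2\,\lambda_{\max}(\hat\Sigma)\,\|\tilde\beta-\beta^*\|_2.$$
Since $\alpha_0^{1-k}=(s/N)^{1-1/k}$, the theorem follows. ∎
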